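\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Optimal Cost of Control Variates for Log-Concave Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a setup phase, control variates allow a log-concave posterior to be sampled at a cost that does not grow with the dataset size $N$, provided its condition number $R$ stays bounded. We determine what the best possible combination of setup and subsampling can achieve. Suppose the negative log posterior is a sum of $N$ convex terms on $\R^d$, with $d\ge2$. We show that the minimax cost of $K$ independent draws, measured in evaluations of single terms, is
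\[
K+N\max\Big\{1,\ \min\Big\{K^{\frac{d-1}{d+1}},\ (KR/N)^{\frac{d-1}{d+5}}\Big\}\Big\}
\]
for all $N$, $K$ and $1\le R\le\infty$, up to logarithms and a fixed power of $d$. The lower bound holds for every algorithm and every form of preprocessing. In fixed dimension the rate is attained up to a constant factor, apart from a near-linear setup cost, by a sampler whose draws are exact. This sampler has no stepsize or minibatch size, and needs neither smoothness nor any bound on the likelihood. In high dimension the formula becomes $N+K\min\{N,R\}$. There a single centering value is optimal, the cost per draw is linear in $R$, and the benefit of subsampling ends when $R$ reaches $N$.
\end{abstract}

\noindent\textbf{Keywords:} Control variates; subsampling; log-concave sampling; adaptive rejection sampling; computational cost; lower bounds

\section{Introduction}

Evaluating a posterior density requires a pass through all $N$ observations. Subsampling algorithms try to avoid this, and the most successful ones rely on control variates. They first make a few passes to find a centering value near the mode and record the gradient there. They then use small minibatches to estimate only the departure from what was recorded. \citet{Baker2019} analysed this scheme for stochastic gradient Langevin dynamics (SGLD-CV). For a strongly log-concave posterior with condition number $R$, they bound the cost of a draw with scaled Wasserstein error $\epsilon$ by order $R^2d/\epsilon^2$, up to logarithms. This is independent of $N$ as long as $R$ is.

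That result describes one way of dividing effort between setup and sampling. It leaves open whether a better division exists. One could use many centering values, or precompute something quite different. Could a longer setup remove the need for a bounded condition number, so that log-concavity alone is enough? How much setup is worthwhile when $K$ draws are wanted? And can the tuning burden, which \citet{Baker2019} identify as a drawback, be avoided?

This paper answers these questions for posteriors whose terms are convex. We identify the optimal total cost as a function of $N$, $K$ and $R$, in every dimension $d\ge 2$. The optimal number of centering values turns out to be the number of points needed to approximate the level sets of the posterior by polytopes, at a precision determined by $N$, $K$ and $R$. We give an exact sampler that finds these points by itself, and a matching lower bound for all algorithms.

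Upper bounds for related problems have improved considerably since SGLD-CV was proposed; see \citet{Chatterji2018} and \citet{Lee2021}. \citet{Chen2026} obtain one high-accuracy draw from a finite sum with $\tilde O(N+R\sqrt{Nd})$ evaluations. They also give a high-accuracy bound for stochastic gradients, which becomes $\tilde O(R^2d)$ per draw when the worst-case size of the control variate noise is inserted. These bounds have smaller powers of $d$ than ours, but not the optimal joint dependence on $N$, $K$ and $R$. Subsampling Markov processes that target the posterior exactly are given by \citet{Bierkens2019}, \citet{Cornish2019} and \citet{Prado2024}. We borrow their use of Poisson thinning. They require analytic bounds derived for each model, whereas we obtain bounds from tangents and chords, as in the adaptive rejection sampler of \citet{Gilks1992}.

Less is known about lower bounds. \citet{Nagapetyan2017} study the cost of SGLD, and \citet{Johndrow2020} treat subsampling Markov chains with a fixed collection of control variates. \citet{Chatterji2022} and \citet{Chen2026} consider one draw from a noisy oracle, and \citet{Chewi2023} consider one draw when $N=1$. We know of no earlier result that determines the cost of many draws from a log-concave sum when arbitrary preprocessing is allowed.

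\section{The cost of subsampling}\label{sec:model}

We write the posterior density on $\R^d$ as $\pi(\theta)=e^{-f(\theta)}/Z$, where $f=\sum_{i=1}^Nf_i$. The term $f_i$ is the negative log-likelihood of observation $i$ together with a share of the negative log prior. Throughout $d\ge2$ and $N\ge3$, $B$ is the closed Euclidean unit ball, and $f^*=\min f$. The letters $C$ and $c$ denote positive absolute constants, while $C_d$ and $c_d$ depend only on $d$. Their values may change from line to line.

\begin{ass}\label{ass:convex}
Convex terms: each $f_i:\R^d\to\R$ is convex, and $Z<\infty$.
\end{ass}

\begin{ass}\label{ass:R}
Condition number at most $R$: the sum $f$ is $m$-strongly convex and $\nabla f$ is $M$-Lipschitz, with $M/m\le R$. When $R=\infty$ we assume nothing.
\end{ass}

An \emph{evaluation} returns $f_i(\theta)$ and a subgradient $\nabla f_i(\theta)$, for an index and a point chosen by the algorithm. A \emph{pass} evaluates all $N$ terms at one point. The \emph{cost} of producing $K$ draws is $K$ plus the expected number of evaluations, including those made during setup. As in \citet{Baker2019}, other arithmetic is not counted.

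An algorithm needs some indication of where to look. We give it a ball $B_0$ containing $\{f\le f^*+1\}$, and set
\[
\Lambda=\max\Big\{2,\ \big(\vol B_0/\vol\{f\le f^*+1\}\big)^{1/d}\Big\}.
\]
The ball can be very generous, since $\Lambda$ enters our bounds only through its logarithm.

The rate we will establish is
\begin{equation}\label{eq:psi}
\Psi=K+Nq_*,\qquad q_*=\max\Big\{1,\ \min\Big\{K^{\frac{d-1}{d+1}},\ (KR/N)^{\frac{d-1}{d+5}}\Big\}\Big\}.
\end{equation}
It arises as follows. Approximating a convex level set to relative precision $\delta$ takes about $\delta^{-(d-1)/2}$ passes. A proposal then falls in the unresolved shell with probability about $\delta$, and deciding whether to accept it there takes about $\min\{N,R\delta^2\}$ evaluations. We therefore define
\[
\omega(\delta)=\delta\min\{N,R\delta^2\},\qquad \delta_*=q_*^{-2/(d-1)} .
\]
Since $\delta_*\le\max\{K^{-2/(d+1)},(KR/N)^{-2/(d+5)}\}$, at this precision the sampling cost is no larger than the setup cost:
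\begin{equation}\label{eq:balance}
K\omega(\delta_*)\le Nq_*.
\end{equation}

\section{Control variates from convexity}

\subsection{Exact sampling with many centering values}

We call a point a \emph{centre} if a pass has been made there and its results stored. A finite set of centres gives two convex envelopes,
\begin{align*}
\ell(\theta)&=\max_v\big\{f(v)+\nabla f(v)\cdot(\theta-v)\big\},\\
u(\theta)&=\min\Big\{\sum_v\alpha_vf(v):\ \alpha_v\ge0,\ \sum_v\alpha_v=1,\ \sum_v\alpha_vv=\theta\Big\},
\end{align*}
where $v$ ranges over the centres and $u=\infty$ outside their convex hull. Then $\ell\le f\le u$, and we write $G=u-\ell$ for the gap. Adding a centre can only raise $\ell$ and lower $u$.

Both envelopes split over the data. Fix $\theta$ with $G(\theta)<\infty$, let $\hat\theta$ attain the maximum, and let $\alpha$ attain the minimum. Put
\[
\ell_i=f_i(\hat\theta)+\nabla f_i(\hat\theta)\cdot(\theta-\hat\theta),\qquad u_i=\sum_v\alpha_vf_i(v).
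\]
Then $\ell_i\le f_i(\theta)\le u_i$, and these bounds sum to $\ell(\theta)$ and $u(\theta)$. The quantity $\ell_i$ is the usual control variate with centering value $\hat\theta$. The differences $u_i-\ell_i$ take the place of the Lipschitz constants that \citet{Baker2019} use as sampling weights. This leads to Algorithm \ref{alg:ars}, which we call ARS-CV. Its setup and refinement steps are described in Sections \ref{sec:setup} and \ref{sec:refine}.

\begin{algorithm}[t]
\caption{ARS-CV}\label{alg:ars}
\begin{algorithmic}
\Require the ball $B_0$.
\State Standardise $f$ and create the initial centres (Section \ref{sec:setup}).
\Loop
\State Propose $\theta$ from the density proportional to $e^{-\ell}$.
\If{$G(\theta)\ge N$}
\State Evaluate $f(\theta)$, and output $\theta$ with probability $e^{\ell(\theta)-f(\theta)}$.
\Else
\State Draw a Poisson$(G(\theta))$ number of independent indices, with $\P(i)=(u_i-\ell_i)/G(\theta)$.
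\State Mark each drawn index $i$ with probability $(f_i(\theta)-\ell_i)/(u_i-\ell_i)$.
\State Output $\theta$ if no index is marked.
\EndIf
\State Whenever these tests have used a further $N$ evaluations, make the next pass of Section \ref{sec:refine}.
\EndLoop
\end{algorithmic}
\end{algorithm}

A repeated index is evaluated only once, so a test uses at most $N$ evaluations. The last line keeps the effort spent on refinement in step with the effort spent on sampling, which is why no tuning is needed.

\begin{lem}\label{lem:exact}
Under Assumption \ref{ass:convex}, the outputs of ARS-CV are independent with distribution $\pi$. From any iteration onwards, the expected number of evaluations used in tests to produce $K$ outputs is at most $KT$, where
\[
T=\frac1Z\int e^{-\ell(\theta)}\big[1+\min\{N,G(\theta)\}\big]\,d\theta
\]
is computed from the envelopes at that iteration.
\end{lem}

Proofs of all results are in the Appendix.

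\subsection{Setup costs}\label{sec:setup}

The setup finds the rough location and shape of the posterior. It uses the shallow-cut ellipsoid method in place of stochastic gradient descent. Let $\rho=1024d^6$.

\begin{lem}\label{lem:setup}
Under Assumption \ref{ass:convex}, at most $d^C\log\Lambda$ passes suffice to find an affine change of variables and an additive constant after which
\begin{equation}\label{eq:standard}
f(0)=0,\qquad f\le1\text{ on }B,\qquad f\ge-1,\qquad \{f\le t\}\subset\rho tB\ \text{ for all }t\ge1 .
\end{equation}
If the centres include $0$ and a $\frac12$-net of the sphere of radius $16d^3$, then \eqref{eq:standard} also holds for $\ell$. Under Assumption \ref{ass:R} with $R<\infty$, the gradient of $f$ is $4R$-Lipschitz in the new variables, and
\begin{equation}\label{eq:growth}
f(y)\le2f(v)+1+4R\norm{y-v}^2\qquad\text{for all }y,v.
\end{equation}
\end{lem}

We use these variables for the rest of this section. Let $J=\lceil\rho^2+2\log N\rceil$. The initial centres are $0$, a net as in Lemma \ref{lem:setup}, and the points $\pm2^ke_1,\dots,\pm2^ke_d$ for $0\le k\le\lceil\log_2(\sqrt d\rho J)\rceil$. There are at most $d^{Cd}+d^C\log\log N$ of them.

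\subsection{Choosing the centres}\label{sec:refine}

Subsampling copes cheaply with a gap of order one, so there is no need to approximate $f$ closely. It is enough to locate its level sets at integer heights. For $j=1,2,\dots$ let $F_j=\{f\le j\}$ and $Q_j=\{\ell\le j\}$. We keep a set $V_j$ of centres lying in $F_j$, initially $\{\pm e_1,\dots,\pm e_d\}$, and let $P_j$ be its convex hull. Then
\[
d^{-1/2}B\subset P_j\subset F_j\subset Q_j\subset\rho jB .
\]
Algorithm \ref{alg:refine} brings the polytopes $P_j$ and $Q_j$ together. It is in the spirit of the sandwich algorithms of convex approximation \citep{Rote1992}.

\begin{algorithm}[t]
\caption{Refine$(j,h)$}\label{alg:refine}
\begin{algorithmic}
\State Set $\lambda\leftarrow1+h$.
\While{there is a point $z\in Q_j\setminus\lambda^2P_j$}
\State Make $y=z/\lambda$ a centre. If $f(y)\le j$, add $y$ to $V_j$.
\EndWhile
\State Make $\lambda^2v$ a centre for every $v\in V_j$.
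\end{algorithmic}
\end{algorithm}

The refinement runs Refine$(j,h)$ for all $j\ge1$ and $h\in\{1,\frac12,\frac14,\dots\}$, in decreasing order of $h/j^{28}$. High levels carry little mass, and this ordering treats them coarsely. We say that \emph{precision $\delta$ is reached} once all calls with $h\ge\delta j^{28}$ have finished.

\begin{prop}\label{prop:refine}
There are absolute constants $C_1$ and $C_2$ such that, under Assumptions \ref{ass:convex} and \ref{ass:R}, the following hold for every $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] Precision $\delta$ is reached within $(d^{C_1}/\delta)^{(d-1)/2}$ refinement passes.
\item[(ii)] From then on $T\le\kappa[1+\omega(\delta)]$, where $\kappa=d^{Cd}$. If $\delta\le d^{-C_2}$ we can take $\kappa=d^C$.
\end{enumerate}
\end{prop}

The exponent in (i) is that of \citet{Dudley1974} and \citet{Bronshtein1975}. We use their idea of packing points together with their normals. The additional difficulty is that a pass does not return a boundary point of $F_j$, and searching for one would lose a logarithmic factor.

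\subsection{Computational cost of ARS-CV}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:convex} and \ref{ass:R}, for every $K$ and every $R\in[1,\infty]$, ARS-CV produces $K$ exact independent draws from $\pi$ at cost at most
\[
C_d\,\big(\Psi+N\log\Lambda+N\log\log N\big).
\]
There is an absolute constant $C_0$ such that we can take $C_d=d^C$ whenever $\delta_*\le d^{-C_0}$.
\end{thm}

The algorithm is not told $K$, $m$ or $M$, or whether Assumption \ref{ass:R} holds for any finite $R$. In fixed dimension, and leaving aside the two setup terms, its average cost per exact draw is constant once
\[
K\ge N\min\big\{N^{(d-1)/2},\,R^{(d-1)/6}\big\}.
\]
If a fixed error in each draw is acceptable, as it is for SGLD-CV, then constant cost is reached much sooner.

\begin{cor}\label{cor:fixed}
Let $\epsilon\in(0,\frac12)$. Under Assumption \ref{ass:convex} alone, a setup of $C_dN(\log\Lambda+\epsilon^{-(d-1)/2})$ evaluations gives a sampler whose draws are independent, are each within total variation distance $\epsilon$ of $\pi$, and each cost at most $C_d$.
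\end{cor}

So in fixed dimension, the cost of a given accuracy is independent of $N$ for every posterior with convex terms. Smoothness, strong convexity and approximate normality are all unnecessary.

\subsection{A single centering value}

When $\delta_*>d^{-C_0}$ there are too few draws to pay for polytope approximations. We then use one centering value, with $2d$ further passes to obtain sampling weights.

\begin{prop}\label{prop:single}
Let $\epsilon\in(0,\frac12)$. Under Assumptions \ref{ass:convex} and \ref{ass:R}, one can produce $K$ draws whose joint distribution is within total variation distance $\epsilon$ of $\pi^{\otimes K}$, at cost at most
\[
d^CN\log\Lambda+K\min\{N,R\}\,[d\log(NK/\epsilon)]^C .
\]
\end{prop}

The dependence on $R$ is linear because the control variate residuals of convex terms are non-negative. The variance of their estimate is at most its range times its mean, and on the bulk of the posterior only the range grows with $R$. The proof combines this observation with established tools: a weighted subsample of the kind used for coresets \citep{Langberg2010,Huggins2016}, a general log-concave sampler, and the Poisson acceptance step used by \citet{Chen2026}.

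\section{Lower bounds}

We now show that no other use of the data does better. Call an algorithm \emph{valid} for a class of posteriors if, on each member, the joint distribution of its $K$ outputs is within total variation distance $\frac14$ of $\pi^{\otimes K}$. It may be adaptive and randomised, with unlimited memory and arithmetic.

\begin{thm}\label{thm:lower}
Let $K\ge1$ and $R\in[1,\infty]$. Consider the posteriors for which every term $f_i$ is $(1/N)$-strongly convex with an $(R/N)$-Lipschitz gradient, $B_0=6B$ and $\Lambda\le6\sqrt d$. Any algorithm valid for this class has, on some member, cost at least
\[
\max\Big\{c_d,\ \frac{c}{d^6\log(2K)}\Big\}\,\Psi .
\]
\end{thm}

The hard examples thus satisfy the termwise conditions of \citet[Assumption 3]{Baker2019}, which are stronger than our assumptions. Each term penalises the distance to a ball from which a few random caps have been removed. Together the $K$ draws reveal which of two opposite caps was removed more often. A sampler cannot get this right without inspecting a fixed fraction of the terms at that pair of caps.

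Removing disjoint caps is a standard way of building many distinct convex sets \citep{Dudley1974,Kim2016}. In high dimension disjoint caps cover too little of the ball, so we also use random overlapping caps, as in \citet{Nazarov2003}. The step from correlation to the number of inspected terms is related to the revealment method of \citet{Schramm2010}.

Combining the upper and lower bounds gives our main result.

\begin{cor}\label{cor:main}
Let $\mathcal C$ be the infimum of the worst-case costs of valid algorithms for the class given by Assumptions \ref{ass:convex} and \ref{ass:R} and $\Lambda\le6\sqrt d$. For all $d\ge2$, $N\ge3$, $K\ge1$ and $R\in[1,\infty]$,
\[
\frac{c\,\Psi}{d^6\log(2K)}\le\mathcal C\le[d\log(NK)]^C\,\Psi
\qquad\text{and}\qquad
c_d\Psi\le\mathcal C\le C_d(\Psi+N\log\log N).
\]
If $K\le e^d$, then $\Psi$ is within an absolute constant factor of $N+K\min\{N,R\}$.
\end{cor}

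\citet{Baker2019} observe that their conclusion rests on $M/m$ remaining bounded as $N$ grows. The last part of Corollary \ref{cor:main} shows that in high dimension this requirement belongs to the problem itself. Unless the number of draws is exponential in $d$, no preprocessing brings the worst-case average cost below $\min\{N,R\}$ per draw, up to a power of $d$.

\section{Discussion}

We have found the optimal trade-off between setup and subsampling for posteriors with convex terms, and shown that control variates attain it. One centering value is the right choice in high dimension. In low dimension the number of centres should grow like $q_*$, and an exact sampler can choose them automatically.

The results have limits. We have not tried to optimise the powers of $d$, and finding the sharp power remains open. In the regime of Proposition \ref{prop:single} the draws are highly accurate but not exact. Our cost counts evaluations only. ARS-CV also stores every term at every centre and manipulates polytopes, and we make no claim that its arithmetic cost is optimal. Finally, the lower bound concerns terms that are accessed through evaluations. A model with known algebraic structure may be easier.

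\appendix

\section{Upper bound proofs}

\subsection{Proof of Lemma \ref{lem:exact}}

\begin{proof}
By thinning, the number of marked indices is Poisson with mean $\sum_i(f_i(\theta)-\ell_i)=f(\theta)-\ell(\theta)$. So both branches accept with probability $e^{\ell(\theta)-f(\theta)}$, and the test uses at most $\min\{N,G(\theta)\}$ evaluations in expectation.

Given the past, an iteration therefore outputs a point of a set $A$ with probability $p\,\pi(A)$, where $p=Z/\int e^{-\ell}$. By Lemma \ref{lem:setup}, $p$ is positive initially, and it never decreases. Summing over the iteration at which the next output occurs shows that this output has distribution $\pi$, conditionally on everything up to the previous output.

The conditional expected number of evaluations in a test is at most $pT$, and $T$ never increases. The sum of $p$ over the iterations needed for $K$ outputs has expectation $K$, which gives the bound.
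\end{proof}

\subsection{Proof of Lemma \ref{lem:setup}}

\begin{proof}
We use the shallow-cut lemma \citep[Section 3.3]{GLS1988}: for a unit vector $a$, the set $\{\theta\in B:a\cdot\theta\le1/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-c/d}\vol B$.

Let $r=2d^{3/2}$, $\eta=1/(8r^2)$ and $S=\{f\le f^*+\eta\}$. We maintain an ellipsoid containing $S$, starting from $B_0$. In each round, choose variables in which the ellipsoid is $rB$, and make passes at $0$ and at the $2d$ points $\pm\sqrt d\,e_k$. Suppose one of these points $y$ has $f(y)>f(0)+\eta$. Then $\nabla f(y)\ne0$ and $S\subset\{\theta:\nabla f(y)\cdot(\theta-y)\le0\}$. Since $\norm y=r/(2d)$, we can shrink the volume of the ellipsoid by a factor $e^{-c/d}$. If there is no such point we stop. Convexity gives $\vol S\ge\eta^d\vol\{f\le f^*+1\}$, so there are at most $Cd^2\log(\Lambda/\eta)$ rounds.

On stopping, subtract $f(0)$ from $f$. The convex hull of the $2d$ points contains $B$, so $f\le\eta$ on $B$ and $\norm{\nabla f(0)}\le\eta$. A minimiser $\theta^*$ lies in $rB$, so $f^*\ge-\eta r$. As $S\subset rB$, convexity gives
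\[
f(\theta)\ge f^*+\eta\norm{\theta-\theta^*}/(2r)\qquad\text{when }\norm{\theta-\theta^*}\ge2r.
\]
Hence $f\ge\eta(r-\frac12)\ge2\eta$ on the sphere of radius $4r^2=16d^3$.

Let $\phi$ be either $f$ or $\ell$. It is convex, is at most $f$, agrees with $f$ at $0$ and on the net, and satisfies $\phi(\theta)\ge-\eta\norm\theta$. If $\norm\theta=8r^2=1/\eta$, there is a net point $y$ with $z=2y-\theta\in B$. Thus $\phi(\theta)\ge2\phi(y)-\phi(z)\ge3\eta$. It follows that $\phi(\theta)\ge3\eta^2\norm\theta$ when $\norm\theta\ge1/\eta$, while $\phi(\theta)\ge-1$ when $\norm\theta\le1/\eta$. This proves \eqref{eq:standard} for $\phi$, because $\rho=\eta^{-2}$.

Finally, $B\subset\{f\le f^*+2\}$. Under Assumption \ref{ass:R}, this set lies in a ball of radius $2/\sqrt m$ in the original variables. So the linear map from new to original variables has norm at most $2/\sqrt m$, and the new gradient is $4R$-Lipschitz. This implies $\norm{\nabla f(v)}^2\le8R(f(v)+1)$, and therefore
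\[
f(y)\le f(v)+\norm{\nabla f(v)}\norm{y-v}+2R\norm{y-v}^2\le2f(v)+1+4R\norm{y-v}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:refine}}

We first bound the length of a sequence of nearly extreme points.

\begin{lem}\label{lem:pack}
Let $b\ge1$ and $0<\eta\le1$. Suppose $y_1,\dots,y_n\in bB$ and unit vectors $a_1,\dots,a_n$ satisfy
\[
a_k\cdot(y_k-y_l)\ge\eta\quad\text{for }l<k,\qquad a_k\cdot(y_k-y_l)\ge-b\eta\quad\text{for all }k,l.
\]
Then $n\le(Cb)^{3d}\eta^{-(d-1)/2}$.
\end{lem}

\begin{proof}
Let $H$ be the convex hull of the $y_k$. The point $y_k+a_k$ lies in $H+B$. By the second condition, $y_k+(1+b\eta)a_k$ is not in the interior of $H+B$. So $y_k+a_k$ is within $b\eta$ of the boundary of $H+B$. This boundary is the image of the sphere of radius $b+1$ under the nearest-point map, which is 1-Lipschitz. It can therefore be covered by $C^d(b/\sqrt\eta)^{d-1}$ balls of radius $\sqrt\eta$. We obtain this many classes of indices, such that within a class the points $y_k+a_k$ are at most $4b\sqrt\eta$ apart.

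The second condition also gives $(y_k-y_l)\cdot(a_k-a_l)\ge-2b\eta$. So within a class
\[
\norm{y_k-y_l}^2+\norm{a_k-a_l}^2\le16b^2\eta+4b\eta\le20b^2\eta .
\]
Split each class into at most $(Cb)^{2d}$ subclasses in which the pairs $(y_k,a_k)$ are at most $\sqrt\eta/2$ apart. Let $s$ be the first index of a subclass. For $l<k$ in that subclass,
\[
a_s\cdot(y_k-y_l)\ge a_k\cdot(y_k-y_l)-\eta/4\ge3\eta/4 .
\]
Thus $a_s\cdot(y_k-y_s)$ starts at $0$ and increases by at least $3\eta/4$ at each step. It never exceeds $b\eta$, so the subclass has at most $3b$ members. Multiplying the three counts proves the lemma.
\end{proof}

\begin{proof}[Proof of part (i)]
Consider the call Refine$(j,h)$ and put $A=\sqrt d\rho j$. At its start $Q_j\subset(1+Ah)P_j$. For $h=1$ this holds because $d^{-1/2}B\subset P_j$ and $Q_j\subset\rho jB$. For $h<1$ it follows from the previous call, since $(1+2h)^2\le1+6h$. Every point $y$ chosen in the loop lies in the starting $Q_j$. So it lies in $\rho jB$, and in $(1+Ah)P_j$ at all times during the call.

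First list the points $y_k$ with $f(y_k)\le j$, in the order chosen. When $y_k$ is chosen it lies outside $\lambda P_j$. So there is a unit vector $a_k$ with $a_k\cdot y_k>\lambda s_k$, where $s_k=\max_{x\in P_j}a_k\cdot x\in[d^{-1/2},\rho j]$. Earlier points of the list are in $P_j$, and all are in $(1+Ah)P_j$. Hence
\[
a_k\cdot(y_k-y_l)\ge h/\sqrt d\quad(l<k),\qquad a_k\cdot(y_k-y_l)\ge-A\rho jh\quad(\text{all }l).
\]

Next list the points with $f(y_k)>j$, and let $a_k$ be the direction of $\nabla f(y_k)$. Once $y_k$ is a centre we have $B\subset F_j\subset Q_j\subset\{x:a_k\cdot x\le a_k\cdot y_k\}$. In particular $1\le a_k\cdot y_k\le\rho j$. For $l>k$ the point $\lambda y_l$ lies in this half-space, and every $y_l$ lies in $(1+Ah)F_j$. Hence
\[
a_k\cdot(y_k-y_l)\ge1-1/\lambda\ge h/2\quad(l>k),\qquad a_k\cdot(y_k-y_l)\ge-A\rho jh\quad(\text{all }l).
\]

Apply Lemma \ref{lem:pack} to any finite initial part of each list, reversing the second, with $\eta=h/d$ and $b=d^{3/2}\rho^2j^2$. This shows that the loop ends after at most $d^{Cd}j^{6d}h^{-(d-1)/2}$ passes. These bounds grow by a factor of at least $\sqrt2$ when $h$ is halved. So a bound of the same form holds for $|V_j|$, and then for the total number of passes at level $j$ up to the end of this call. Precision $\delta$ is therefore reached within
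\[
\sum_{j\ge1}d^{Cd}j^{6d}(\delta j^{28})^{-(d-1)/2}\le d^{Cd}\delta^{-(d-1)/2}\sum_{j\ge1}j^{-2}
\]
passes. Since $d\le2(d-1)$, this has the stated form.
\end{proof}

\begin{proof}[Proof of part (ii)]
As $T$ never increases, it suffices to consider the moment at which precision $\delta$ is reached. Put $Q_0=\emptyset$, and call $Q_j\setminus Q_{j-1}$ layer $j$. On this layer $e^{-\ell}\le e^{2-j}$. Define $\mu_j=e^{2-j}\vol(Q_j)/Z$. Since $Z\ge e^{-1}\vol B$,
\begin{equation}\label{eq:mu}
\mu_j\le e^{3-j}(\rho j)^d\ \text{ for all }j,\qquad e^{3-j}(\rho j)^d\le e^{-2j/3}\ \text{ for }j\ge\rho^2 .
\end{equation}
The layers with $j>J$ contribute at most $\sum_{j>J}(1+N)e^{-2j/3}\le C$ to $T$. We claim that each layer $j\le J$ contributes at most
\begin{equation}\label{eq:layer}
\mu_j(dj)^C[1+\omega(\delta)].
\end{equation}
In what follows, bounds involving $R$ are read as infinite when $R=\infty$.

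Suppose first that $\delta j^{28}\le1$. The last call at level $j$ had $h<2\delta j^{28}$ and left $Q_j\subset\lambda^2P_j$. So
\begin{equation}\label{eq:shell}
\vol(Q_j\setminus P_j)\le(1-\lambda^{-2d})\vol Q_j\le4d\delta j^{28}\vol Q_j .
\end{equation}
On $P_j$ we have $u\le j$, and so $G\le j+1$. The rest of $Q_j$ lies in the convex hull of the centres $\lambda^2v$, $v\in V_j$. Since $\norm{\lambda^2v-v}\le3h\rho j$, inequality \eqref{eq:growth} gives $G\le2j+2+36R(h\rho j)^2$ there. Together with \eqref{eq:shell}, this proves \eqref{eq:layer}.

Suppose instead that $\delta j^{28}>1$. The set $Q_j$ lies in the convex hull of initial centres of norm at most $2\sqrt d\rho j$. Applying \eqref{eq:growth} with $v=0$ gives $\min\{N,G\}\le(dj)^C\min\{N,R\}$ on $Q_j$. As $\min\{N,R\}\le\delta^{-3}\omega(\delta)\le j^{84}\omega(\delta)$, we again obtain \eqref{eq:layer}.

It remains to bound $\sum_j\mu_j(dj)^C$. By \eqref{eq:mu}, the terms with $j>\rho^2$ sum to at most $d^C$, and the others to at most $d^{Cd}$. If $\delta\le1/(2d\rho^{56})$, then every level $j\le\rho^2$ has been refined with some $h\le1/d$. For these levels
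\[
\vol Q_j\le(1+1/d)^{2d}\vol F_j\le e^{2+j}Z .
\]
So $\mu_j\le e^4$, and the whole sum is at most $d^C$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Exactness is Lemma \ref{lem:exact}. Fix $\delta\in(0,1]$ and let $q=(d^{C_1}/\delta)^{(d-1)/2}$. By the last line of Algorithm \ref{alg:ars}, the tests use at most $N(q+1)$ evaluations before precision $\delta$ is reached. Afterwards they use at most $K\kappa[1+\omega(\delta)]$ in expectation. Refinement never uses more evaluations than the tests. So the cost is at most
\[
N\big(d^C\log\Lambda+d^C\log\log N+d^{Cd}\big)+2N(q+1)+3K\kappa[1+\omega(\delta)].
\]
Taking $\delta=\delta_*$ and using \eqref{eq:balance} gives the first claim.

For the second, choose $C_0\ge C_1+C_2$ large enough that $\delta_*\le d^{-C_0}$ makes the term $d^{Cd}$ above at most $q_*$. Take $\delta=d^{C_1}\delta_*$. Then $q=q_*$, $\kappa=d^C$ and $\omega(\delta)\le d^{3C_1}\omega(\delta_*)$, so \eqref{eq:balance} applies again.
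\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Omit the initial centres $\pm2^ke_i$ with $k\ge1$, refine until precision $\delta$ is reached, and then freeze the centres. Reject without any evaluation each proposal that lies in some layer $j$ but not in $P_j$. Test the other proposals as before.

The outputs are independent, with distribution $\pi$ conditioned on the set that is not discarded. Inequality \eqref{eq:shell} holds for all $j$, being trivial when $\delta j^{28}>1$. So the discarded set has posterior mass at most $\sum_j4d\delta j^{28}\mu_j\le C_d\delta$. Choose $\delta$ to make this bound equal to $\epsilon$. On the retained part of layer $j$ we have $G\le j+1$. So a draw costs at most $(1-\epsilon)^{-1}\sum_j(j+2)\mu_j\le C_d$. The setup cost follows from Lemma \ref{lem:setup} and Proposition \ref{prop:refine}(i), which do not use the omitted centres.
\end{proof}

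\subsection{Proof of Proposition \ref{prop:single}}

We use the polynomial-time sampling of log-concave densities \citep{Lovasz2006,Kook2024}, in the following form. Let $s\ge1$ and $\gamma\in(0,\frac14)$. Let $\phi$ be convex on $sB$, with $\phi\ge-2$ throughout and $\phi\le2$ on $B$. Then the density proportional to $e^{-\phi}$ on $sB$ can be sampled to total variation error $\gamma$ using $[ds\log(1/\gamma)]^C$ values of $\phi$.

\begin{proof}
Standardise $f$ as in \eqref{eq:standard}; the net is not needed. Let $\gamma=c\epsilon/K$, $H=\lceil\rho^2+2\log(1/\gamma)\rceil$ and $s=\rho H$. Then $F_H\subset sB$, and the second inequality in \eqref{eq:mu} gives
\begin{equation}\label{eq:tail}
\pi(F_H^c)\le C\gamma,\qquad e^{-H}s^d\le\gamma .
\end{equation}
If $R\ge N$, apply the cited sampler to $f$ on $sB$, independently for each draw. Now suppose $R<N$.

\emph{The estimator.} Let $D_i(\theta)=f_i(\theta)-f_i(0)-\nabla f_i(0)\cdot\theta\ge0$ and $D=\sum_iD_i$. Let $w_i$ be the sum of $D_i$ over the $2d$ points $\pm2s\sqrt d\,e_k$. By convexity $D_i\le w_i$ on $2sB$. The total $W=\sum_iw_i$ is the sum of $f$ over these points, so $W\ge1$. Since $\nabla f$ is $4R$-Lipschitz, $W\le16d^2s^2R$. For independent indices with $\P(I_k=i)=w_i/W$, define
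\[
\hat f(\theta)=\nabla f(0)\cdot\theta+\hat D(\theta),\qquad \hat D(\theta)=\frac1n\sum_{k=1}^n\frac{W}{w_{I_k}}D_{I_k}(\theta).
\]
This estimator is convex and unbiased. On $2sB$ each summand lies in $[0,W]$ and has variance at most $WD(\theta)$. Put $\beta=1/[2(H+s+4)]$. Bernstein's inequality gives
\[
\P\big(|\hat D(\theta)-D(\theta)|>\beta(D(\theta)+1)\big)\le2e^{-n\beta^2/(3W)} .
\]
Both $D$ and $\hat D$ are convex with values in $[0,W]$ on $2sB$, so they are $W$-Lipschitz on $sB$. Take a union bound over a $(\beta/W)$-net of $sB$. For some $n\le R[d\log(NK/\epsilon)]^C$, we obtain $|\hat f-f|\le\beta(D+4)$ throughout $sB$ with probability at least $1-\gamma/W$. Since $D\le f+s$ on $sB$, this event implies
\begin{equation}\label{eq:good}
|\hat f-f|\le\tfrac12\ \text{ on }F_H,\qquad \hat f\ge H-\tfrac12\ \text{ on }sB\setminus F_H .
\end{equation}

\emph{The sampler.} Fix one copy $\tilde f$ of the estimator. Propose $\theta$ by running the cited sampler on $\tilde f$, stopping it if it exceeds its evaluation budget. Then draw a Poisson$(2)$ number of fresh copies $\hat f_k$. Let $Y_k$ be $\tilde f(\theta)-\hat f_k(\theta)$ clipped to $[-1,1]$, and accept with probability $\prod_k(1+Y_k)/2$. Given $\tilde f$ and $\theta$, the acceptance probability is $\exp(\E Y_1-1)\in[e^{-2},1]$. So each output costs at most $n[d\log(NK/\epsilon)]^C$.

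Condition on $\tilde f$ satisfying \eqref{eq:good}. By \eqref{eq:tail}, the proposal is within $C\gamma$ of the density proportional to $e^{-\tilde f}$ on $F_H$. For $\theta\in F_H$, clipping has probability at most $\gamma/W$ and changes the value by at most $W$. Hence $|\E Y_1-\tilde f(\theta)+f(\theta)|\le\gamma$. As the acceptance probability is bounded below, each output is within $C\gamma$ of $\pi$ conditioned on $F_H$, and so within $C\gamma$ of $\pi$. The outputs are independent given $\tilde f$. The joint error is therefore at most $\gamma+CK\gamma\le\epsilon$.
\end{proof}

\section{Lower bound proofs}

\subsection{A family of caps}

Let $\delta\in(0,1)$ and $\tau=\sqrt{1-\delta}$, so that $\delta/2\le1-\tau\le\delta$. Given unit vectors $v_1,\dots,v_q$, say that a point $x$ \emph{meets} index $k$ if $|v_k\cdot x|\ge\tau$. Let $A_k$ be the set of $\theta\in B$ with $v_k\cdot\theta\ge\tau+\delta/(2d)$ such that neither $\theta$ nor its projection onto the hyperplane $\{x:v_k\cdot x=\tau\}$ meets any other index. Call $k$ \emph{good} if
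\[
\vol A_k\ge\frac{\delta^{(d+1)/2}}{32d}\vol B .
\]

\begin{lem}\label{lem:caps}
Suppose $\bar q:=\delta^{-(d-1)/2}\ge64$. We can choose the vectors so that there are $g$ good indices and each point of $B$ meets at most $\Delta$ indices, where
\[
\frac g\Delta\ge\max\Big\{c_d,\frac{c}{d\log\bar q}\Big\}\,\bar q .
\]
\end{lem}

\begin{proof}
The cap $\{\theta\in B:v\cdot\theta\ge\tau\}$ contains the cone with apex $v$ over its base, which has radius $\sqrt\delta$. Shrink this cone towards $v$ by the factor $1-1/d$. On the shrunken cone $v\cdot\theta\ge\tau+\delta/(2d)$. Its volume is at least $\delta^{(d+1)/2}\vol(B)/(16d)$, because $(1-1/d)^d\ge\frac14$ and the unit ball of $\R^{d-1}$ has volume at least $\frac12\vol B$. So $k$ is good if $A_k$ contains half of the shrunken cone for $v_k$.

Each cap lies in a ball of radius $\sqrt\delta$. By packing, we can choose at least $c_d\bar q$ vectors such that the caps for all $\pm v_k$ are disjoint. Then every index is good and $\Delta=1$. This gives the first bound.

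For the second, take $q=\lfloor\bar q/64\rfloor$ independent uniform vectors. Surface area is monotone under inclusion of convex sets, so a cap covers at most a fraction $\delta^{(d-1)/2}$ of the unit sphere. A fixed point of $B$ therefore meets a given index with probability at most $1/(32q)$. It follows that the expected fraction of the shrunken cone missing from $A_k$ is at most $1/16$. By Markov's inequality, each index is good with probability at least $7/8$, and at least half are good with probability at least $3/4$.

Suppose a point of $B$ meets $d+t$ indices. It lies in $d+t$ half-spaces of the form $\{\pm v_k\cdot x\ge\tau\}$. The point of least norm in their intersection belongs to $B$. By the optimality conditions and Carath\'eodory's theorem, it is also the point of least norm for a subfamily of at most $d$ of the half-spaces. There are at most $(2q+1)^d$ possible subfamilies. For each one, the point it determines is independent of the remaining vectors. So the probability that this point is in $B$ and meets $t$ further indices is at most $q^t(32q)^{-t}=32^{-t}$. Taking $t=d\lceil\log_2(2q+1)\rceil$ shows that $\Delta\le d+t$ with probability at least $15/16$. Some choice of vectors has both properties.
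\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{Step 1: the cost is at least $K+cN$.} Take $f_i=\norm\theta^2/(2N)$ for all $i$, and compare with the posterior in which $4\theta_1$ is subtracted from one term $f_i$. Both belong to the class. They are standard Gaussians with means $0$ and $4e_1$, whose total variation distance exceeds $0.95$. The two runs of the algorithm agree unless term $i$ is evaluated. So on the first posterior a valid algorithm evaluates each term with probability at least $0.45$.

\emph{Step 2: choice of scale.} Let $C_3\ge1$ be a large absolute constant. Define $\delta>0$ and $a$ by
\begin{equation}\label{eq:scale}
a=10^{-6}\min\{1,R\delta^2/N\},\qquad Ka\,\delta^{(d+1)/2}=C_3d^5 .
\end{equation}
Writing $\tilde K=10^{-6}K/(C_3d^5)$, the solution satisfies
\[
\bar q:=\delta^{-(d-1)/2}=\min\Big\{\tilde K^{\frac{d-1}{d+1}},(\tilde KR/N)^{\frac{d-1}{d+5}}\Big\}.
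\]
Thus $\bar q\le K$ and $q_*\le Cd^5\max\{1,\bar q\}$.

If $\bar q<64$, the theorem follows from Step 1. Otherwise $\delta<1$ and $\tau^2=1-\delta\ge1/d$. If in addition $Na<d^2$, then \eqref{eq:scale} gives $N\bar q=NaK\delta/(C_3d^5)\le K$, and Step 1 again suffices. So assume $\bar q\ge64$ and $Na\ge d^2$, and take the vectors of Lemma \ref{lem:caps}. It is enough to show that the expected number of evaluations is at least $cNg/\Delta$.

\emph{Step 3: the posteriors.} Let $p=1/(Na)$. Let the entries $\sigma_{ik}$, for $i\le N$ and $k\le q$, be independent, taking each of the values $\pm1$ with probability $p/2$ and the value $0$ otherwise. Define
\[
\Gamma_i=\{x\in B:\sigma_{ik}v_k\cdot x\le\tau\text{ for all }k\},\qquad
f_i(\theta)=\frac{\norm\theta^2}{2N}+\frac{a}{2\delta^2}\operatorname{dist}(\theta,\Gamma_i)^2 .
\]
Half the squared distance to a convex set is convex with a 1-Lipschitz gradient. So $f_i$ is $(1/N)$-strongly convex, and its gradient has Lipschitz constant $(1+Na/\delta^2)/N$. This is at most $R/N$ because $1\le Na/\delta^2\le10^{-6}R$. Also $f^*=0$ and $\tau B\subset\{f\le1\}\subset6B$. Hence every one of these posteriors is in the class.

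Since $\Gamma_i\subset B$ and $Na/\delta^2\ge d^2$, we have for every $\sigma$
\begin{equation}\label{eq:Z}
\frac Z{\vol B}\le1+\int_1^\infty d\,r^{d-1}e^{-d^2(r-1)^2/2}\,dr\le1+\int_0^\infty e^{x-x^2/2}\,dx\le6 .
\end{equation}

\emph{Step 4: what the draws reveal.} Fix a good index $k$. Let $S^\pm$ count the $i$ with $\sigma_{ik}=\pm1$, and let $S=S^+-S^-$. The variance of $S$ is $Np=1/a\ge10^6$. The Berry--Esseen theorem and Chebyshev's inequality show that the event
\begin{equation}\label{eq:typical}
|S|>\frac1{100\sqrt a},\qquad S^+\le\frac1a,\qquad S^-\le\frac1a
\end{equation}
has probability at least $0.99$.

For $\theta\in A_k$, the distance to $\Gamma_i$ is $v_k\cdot\theta-\tau$ if $\sigma_{ik}=1$, and is zero otherwise. The symmetric statement holds on $-A_k$. Hence $\pi(\pm A_k)=\varphi(S^\pm)/Z$, where
\[
\varphi(x)=\int_{A_k}\exp\Big(-\frac{\norm\theta^2}2-\frac{xa\,t(\theta)^2}2\Big)d\theta,
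\qquad t(\theta)=\frac{v_k\cdot\theta-\tau}\delta\in\Big[\frac1{2d},1\Big].
\]
For $0\le x\le1/a$ we have $\varphi(x)\le\vol A_k$ and $-\varphi'(x)\ge a\vol(A_k)/(8ed^2)$.

Given $K$ points, let $X$ be the number in $-A_k$ minus the number in $A_k$. Suppose the points are independent draws from $\pi$, and condition on a $\sigma$ satisfying \eqref{eq:typical}. The mean of $X$ has the sign of $S$ and has size at least $Ka|S|\vol(A_k)/(8ed^2Z)$. Its variance is at most $2K\vol(A_k)/Z$. Using Chebyshev's inequality, \eqref{eq:Z}, the goodness of $k$ and \eqref{eq:scale},
\[
\P(XS\le0\mid\sigma)\le\frac{Cd^4Z}{Ka^2S^2\vol A_k}\le\frac{Cd^5}{Ka\,\delta^{(d+1)/2}}=\frac C{C_3}.
\]
Choose $C_3$ to make this at most $0.04$. Then $\P(XS>0)\ge0.95$ for true draws. For the outputs of a valid algorithm it follows that
\begin{equation}\label{eq:success}
\P(XS>0)\ge0.7 .
\end{equation}

\emph{Step 5: what the evaluations reveal.} The answer to an evaluation of $f_i$ at $\theta$ is determined by the projection $y$ of $\theta$ onto $\Gamma_i$. Say that the evaluation \emph{reveals} the entries $\sigma_{il}$ for which $y$ meets $l$. There are at most $\Delta$ of these. All other possible half-space constraints hold strictly at $y$. So changing unrevealed entries leaves $\Gamma_i$ unchanged near $y$, and by convexity leaves the projection unchanged.

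Let $\mathcal H$ consist of the algorithm's internal randomness, together with the positions and values of all entries revealed during its run. By induction over the evaluations, any array that agrees with $\sigma$ on these entries produces the same run and the same $\mathcal H$. Therefore, given $\mathcal H$, the unrevealed entries are independent with their original distribution, and $X$ is determined.

Suppose $n_k$ entries are revealed in column $k$. Write $S=S'+S''$, where $S'$ is the sum of the revealed entries. Given $\mathcal H$, the sum $S''$ is symmetric with variance $p(N-n_k)$. So
\[
\E(S')^2=\E S^2-\E(S'')^2=p\,\E n_k .
\]
By symmetry, the events $\{X(S'+S'')>0\}$ and $\{X(S'-S'')>0\}$ have equal probability. If both occur then $|S''|<|S'|$, and so $|S|<2|S'|$. Using \eqref{eq:success}, the probability of \eqref{eq:typical} and Markov's inequality,
\[
0.4\le\P(|S|<2|S'|)\le0.01+\P\Big(|S'|>\frac1{200\sqrt a}\Big)\le0.01+4\cdot10^4\,\frac{\E n_k}N .
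\]
Thus $\E n_k\ge cN$ for every good $k$. The expected number of evaluations, averaged over $\sigma$, is therefore at least $cNg/\Delta$. The same holds for some fixed $\sigma$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}, and the upper bound with constant $C_d$ is Theorem \ref{thm:upper}. For the remaining upper bound, use Theorem \ref{thm:upper} when $\delta_*\le d^{-C_0}$. Otherwise \eqref{eq:balance} gives
\[
K\min\{N,R\}\le\delta_*^{-3}K\omega(\delta_*)\le d^{3C_0}\Psi,
\]
and we apply Proposition \ref{prop:single} with $\epsilon=\frac14$.

For the last claim, let $x=\max\{1,K\min\{1,R/N\}\}$. By \eqref{eq:psi}, $x^{(d-1)/(d+5)}\le q_*\le x$. If $K\le e^d$ then $x\le e^d$, so $e^{-6}x\le q_*\le x$. Finally, $Nx=\max\{N,K\min\{N,R\}\}\ge K$.
\end{proof}

\end{document}
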